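\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Two Phase $Q$-learning by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-phase $Q$-learning algorithm of Chow, Yu and Pavone for constrained Markov decision problems, whose main theorem asserts almost sure convergence. We reduce the analysis of both phases, synchronous or asynchronous, to one half-page induction on the time counter. Its only outside ingredient is the convergence of $L^2$-bounded martingales. This proves the asynchronous theorem, with step sizes summed over visits as usual. The synchronous theorem is false as printed. We give a two-state counterexample and find the true limit, which is the claimed one when the algorithm starts from zero. After a tolerance is added to one equality test, the claimed conclusion holds for every model and every initialization, without separation of time scales.
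\end{abstract}

\section{Introduction}

In a bidding-based vehicle sharing system, the operator accepts or rejects rental offers so as to earn revenue while keeping the fleet in use. Chow, Yu and Pavone \cite{CYP} pose this task as a constrained Markov decision problem (CMDP) and learn two tables. The first, $Q_k$, estimates the constraint cost and decides which actions are allowed. The second, $H_k$, estimates the revenue available from the allowed actions. Their main result \cite[Theorems 4 and 5]{CYP} states that $(Q_k,H_k)$ converges almost surely to the dynamic programming solution $(Q^*,H^*)$, under synchronous and under asynchronous updates.

Their argument builds a weighted norm in which the Bellman operators contract, bounds the noise in terms of the iterates, and invokes two general stochastic approximation theorems \cite[Propositions 4.4 and 4.5]{BT}. It links the phases through two time scales, and treats asynchronous updates by a further decomposition into epochs. The link between the phases is invalid, because the set of allowed actions is a discontinuous function of $Q_k$. A simpler proof must therefore also correct the statement.

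\emph{Literature Review}: There are three usual routes to the convergence of ordinary $Q$-learning. The first is the action-replay process of \cite{WD}, of which \cite{RA} gives an elementary account. The second is stochastic approximation for contractions \cite{Tsi,BT,SL}; see \cite{Bel} for a recent exposition. The third is the ODE method, applied to finite horizons in \cite{VB}. We use none of them, but our ingredients are known. The work in \cite{DeA} argues by induction on the horizon, under a minimum-progress assumption on the learner. The noise is measured at the optimal value function in \cite{SL}, and layer by layer in \cite[Lemma 4.2]{Jin}, which is the computation closest to ours. Absorbing the tail of the noise series into the iterate is a standard device \cite{KY}.

Restricting one table by means of another goes back to \cite{GKS}. The work in \cite{Ska} proves convergence of lexicographic $Q$-learning with a constant tolerance below the action gap, and we take the tolerance from there. Its authors note that the gap is usually unknown, and argue that a tolerance which vanishes slowly enough should also work. We give an explicit rule of this kind, in the spirit of the confidence bonuses of \cite{Jin}. We know of no earlier one for general step sizes.

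\emph{Contributions}: We obtain three results.
\begin{itemize}
\item We give a convergence proof that needs no contraction, stability estimate, time-scale separation or stochastic approximation theorem. It covers both phases and both update schemes at once.
\item We determine the limit of the original algorithm whenever that algorithm is defined. This yields the asynchronous theorem of \cite{CYP} and decides when the synchronous theorem holds. The latter cannot be proved verbatim, as Section \ref{sec:ex} shows.
\item We show that a tolerance restores the full conclusion, and that it can be computed online without knowing the model.
\end{itemize}
The proofs are in the appendix. Sections \ref{sec:lem}--\ref{sec:p2} contain the whole convergence proof. Section \ref{sec:p3} concerns only the online choice of tolerance.

\section{Mathematical Model}

Like the analysis in \cite{CYP}, ours uses only that the model is finite and that the state contains a time counter. The states thus form finite layers $\mathbf X_0,\dots,\mathbf X_{T-1}$, followed by $\mathbf X_T=\{\texttt{END}\}$. Each state $x\ne\texttt{END}$ has a finite nonempty action set $\mathbf U(x)$. Taking $u\in\mathbf U(x)$ at $x\in\mathbf X_t$ earns $\mathbf R(x,u)$, incurs the constraint cost $\mathbf D(x,u)$, and leads to a state of $\mathbf X_{t+1}$ with law $\mathbb P(\cdot\mid x,u)$. The CMDP asks for the largest expected revenue subject to a nonpositive expected total cost.

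A \emph{table} is a real function of the pairs $(x,u)$. Operations on tables are entrywise, and $\|\cdot\|$ is the largest absolute entry. All value functions are zero at \texttt{END}. For a function $v$ of the state we write
\[
Pv(x,u)=\sum_{x'}\mathbb P(x'\mid x,u)\,v(x').
\]

\section{Two-Phase Dynamic Programming}

\subsection{Phase 1: The Allowed Actions}

Starting from the last layer, the equations
\[
Q^*=\mathbf D+PV^*,\qquad V^*(x)=\min_{u\in\mathbf U(x)}Q^*(x,u)
\]
determine $Q^*$ uniquely. (The equation in \cite{CYP} also takes a maximum with a term $\mathcal B(x)$, which equals $-\infty$ for $x\neq\texttt{END}$.) The actions allowed by a table $Q$ in \cite{CYP} are
\[
\mathbf U_{\rm FS}(Q,x)=\{u\in\mathbf U(x): Q(x,u)=\min_{u'}Q(x,u')=0\}.
\]
This set may be empty, so the definition of $H^*$ in \cite{CYP} presupposes that
\begin{equation}\tag{W}
\mathbf U_{\rm FS}(Q^*,x)\neq\emptyset\quad\text{for all }x\ne\texttt{END}.
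\end{equation}
Condition (W) is restrictive: it says that $V^*=0$, and hence $Q^*=\mathbf D$. We assume it only where stated. For $\varepsilon\geq0$, define the nonempty sets
\[
\mathbf U^{\varepsilon}(Q,x)=\{u\in\mathbf U(x):Q(x,u)\le\min_{u'}Q(x,u')+\varepsilon\},\qquad \mathbf U^*(x)=\mathbf U^0(Q^*,x).
\]
Whenever $\mathbf U_{\rm FS}(Q,x)$ is nonempty, it equals $\mathbf U^0(Q,x)$. The \emph{gap} $\Delta$ is the smallest positive value of $Q^*(x,u)-V^*(x)$, or $\infty$ if there is none. Under (W) it is the smallest positive entry of $\mathbf D$, so it is known in advance.

\subsection{Phase 2: The Restricted Revenue}

A \emph{menu} $A$ assigns a nonempty set $A(x)\subseteq\mathbf U(x)$ to each $x\ne\texttt{END}$. Backward recursion again gives a unique solution of
\[
H^A=\mathbf R+PW^A,\qquad W^A(x)=\max_{u\in A(x)}H^A(x,u).
\]
We put $H^*=H^{\mathbf U^*}$. Under (W) this is the table $H^*$ of \cite{CYP}. (Some formulas there have a minimum in place of this maximum. That version follows by negating $\mathbf R$ and $H$.)

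Under (W) we have $\mathbf D\ge0$, so the feasible policies are those that almost surely act within $\mathbf U^*$, and $H^*$ solves the CMDP. Without (W), it describes the best revenue among cost-minimizing policies, and we do not claim that this is the constrained optimum.

\section{Two Phase $Q$-learning}

\subsection{Synchronous Updates}

Let $\mathcal F_k$ be the history before the samples of iteration $k$ are drawn. For each pair $(x,u)$, the algorithm draws states $x'^{,1},\dots,x'^{,N}$, each with conditional law $\mathbb P(\cdot\mid x,u)$ given $\mathcal F_k$. Write $\hat P_kv(x,u)=\frac1N\sum_m v(x'^{,m})$. From arbitrary tables $Q_0,H_0$, the updates are
\begin{align}
Q_{k+1}&=(1-\alpha_k)Q_k+\alpha_k(\mathbf D+\hat P_kV_k),& V_k(x)&=\min_{u\in\mathbf U(x)}Q_k(x,u),\label{eq:Q}\\
H_{k+1}&=(1-\beta_k)H_k+\beta_k(\mathbf R+\hat P_kW_k),& W_k(x)&=\max_{u\in A_k(x)}H_k(x,u).\label{eq:H}
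\end{align}
The \emph{original algorithm} takes $A_k(x)=\mathbf U_{\rm FS}(Q_k,x)$. One of its runs is \emph{defined} if it never has to optimize over an empty set. The algorithm \emph{with tolerance $\varepsilon_k$} takes $A_k(x)=\mathbf U^{\varepsilon_k}(Q_k,x)$, and is always defined.

The step sizes $\alpha_k,\beta_k$, called $\zeta_{2,k},\zeta_{1,k}$ in \cite{CYP}, are nonnegative $\mathcal F_k$-measurable tables. For $\gamma=\alpha$ and $\gamma=\beta$ we require that, almost surely,
\begin{equation}\label{eq:RM}
\sum_k\gamma_k(x,u)=\infty,\qquad\sum_k\gamma_k(x,u)^2<\infty\qquad\text{for all }(x,u).
\end{equation}
The further condition $\beta_k=o(\alpha_k)$ of \cite{CYP} is not needed. To describe the limit of the original algorithm, let
\begin{equation}\label{eq:Z}
Z(x)=\bigl\{u:\mathbf D(x,u)=0\text{ and }\bigl(Q_0(x,u)=0\text{ or }\alpha_k(x,u)=1\text{ for some }k\bigr)\bigr\}.
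\end{equation}
Let $\bar Z$ be the menu obtained by replacing each empty $Z(x)$ with $\mathbf U(x)$.

\begin{theorem}[Synchronous Convergence]\label{thm:sync}
Assume \eqref{eq:RM}. With probability $1$, we have $Q_k\to Q^*$ and the following.
\begin{enumerate}
\item[(a)] With any constant tolerance $\varepsilon\in(0,\Delta)$, $H_k\to H^*$. If each $\mathbf U^*(x)$ is a singleton, $\varepsilon=0$ is also allowed.
\item[(b)] If the run of the original algorithm is defined, $H_k\to H^{\bar Z}$. This limit is $H^*$ when (W) holds and $Q_0=0$.
\end{enumerate}
\end{theorem}

Thus the conclusion of \cite[Theorem 4]{CYP} holds exactly when $H^{\bar Z}=H^*$.

\subsection{Asynchronous Updates}

Now iteration $k$ samples and updates only one $\mathcal F_k$-measurable pair $(x_k,u_k)$. At all other pairs we set $\alpha_k=\beta_k=0$, so the sums in \eqref{eq:RM} run over visits. This is the usual reading of the step-size condition, and it implies that every pair is visited infinitely often. It cannot be avoided: already for $T=1$, summable steps smaller than $1$ never erase the initial error. The rule in \cite{CYP} picks $u_k$ from $\mathbf U_{\rm FS}(Q_k,x_k)$.

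\begin{theorem}[Asynchronous Convergence]\label{thm:async}
Assume \eqref{eq:RM}. Theorem \ref{thm:sync} holds for every rule of choosing $(x_k,u_k)$. Under the rule of \cite{CYP}, almost every defined run of the original algorithm converges to $(Q^*,H^*)$, whatever the initial tables.
\end{theorem}

The last assertion is \cite[Theorem 5]{CYP}. The proof shows that its hypotheses force $\mathbf D=0$, so the first assertion, which permits exploration, is the more useful one.

\subsection{A Counterexample}\label{sec:ex}

Let $T=2$. The state $x_0$ has one action, with zero reward, which leads to a state $y$ with actions $u\in\{0,1\}$. Take
\[
\mathbf D=0,\quad \mathbf R(y,u)=u,\quad Q_0(y,u)=u,\quad Q_0(x_0,\cdot)=0,\quad H_0=0.
\]
Use the step sizes $\alpha_k=(k+2)^{-2/3}$ and $\beta_k=(k+2)^{-1}$, which meet every condition of \cite{CYP}. Here $Q^*=0$, so (W) holds, both actions at $y$ are allowed, and $H^*(x_0,\cdot)=1$. Under synchronous updates, however,
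\[
Q_k(x_0,\cdot)=Q_k(y,0)=0,\qquad Q_k(y,1)=\prod_{j<k}(1-\alpha_j)>0.
\]
Hence $\mathbf U_{\rm FS}(Q_k,y)=\{0\}$ and $H_k(x_0,\cdot)=0$ for all $k$. No empty set occurs, so no convention about empty sets rescues the printed statement for this class of CMDPs.

\subsection{Choosing the Tolerance Online}

When (W) fails, the gap depends on the unknown transition law. One more table removes the need to know it. Put $a_k=\min\{\alpha_k,1\}$ and $B_0=1$, and let
\begin{equation}\label{eq:B}
B_{k+1}=(1-a_k)B_k+a_k(a_k+\hat P_kb_k),\qquad b_k(x)=\max_{u\in\mathbf U(x)}B_k(x,u).
\end{equation}
This is ordinary $Q$-learning in which the reward is the step size.

\begin{theorem}[Convergence without Knowledge of the Gap]\label{thm:online}
Assume \eqref{eq:RM} and use the tolerance $\varepsilon_k=\|B_k\|^{1/5}$. For all initial tables, under synchronous or asynchronous updates, $(Q_k,H_k)\to(Q^*,H^*)$ with probability $1$.
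\end{theorem}

\section{Conclusion}

Because the state carries a time counter, each entry in two-phase $Q$-learning is a running average of values from the next layer. Convergence therefore passes backward through the layers. It passes from the first phase to the second once the allowed actions stop changing, and a tolerance makes them settle on the right sets. Two questions remain: \textbf{1)} how fast an online tolerance may decay; and \textbf{2)} whether \eqref{eq:B} has an analogue under function approximation.

\begin{thebibliography}{99}
\bibitem{Bel} D. Belomestny et al. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.
\bibitem{BT} D. Bertsekas and J. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{CYP} Y. Chow, J. Y. Yu and M. Pavone. Two phase $Q$-learning for bidding-based vehicle sharing. arXiv:1509.08932, 2015.
\bibitem{DeA} K. De Asis, A. Chan, S. Pitis, R. Sutton and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. \emph{AAAI}, 2020. arXiv:1909.03906.
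\bibitem{GKS} Z. G\'abor, Z. Kalm\'ar and C. Szepesv\'ari. Multi-criteria reinforcement learning. \emph{ICML}, 1998.
\bibitem{Jin} C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan. Is $Q$-learning provably efficient? \emph{NeurIPS}, 2018. arXiv:1807.03765.
\bibitem{KY} H. Kushner and G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{RA} M. Regehr and A. Ayoub. An elementary proof that $Q$-learning converges almost surely. arXiv:2108.02827, 2021.
\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971.
\bibitem{Ska} J. Skalse, L. Hammond, C. Griffin and A. Abate. Lexicographic multi-objective reinforcement learning. \emph{IJCAI}, 2022. arXiv:2212.13769.
\bibitem{SL} C. Szepesv\'ari and M. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. \emph{Neural Computation} 11, 1999.
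\bibitem{Tsi} J. Tsitsiklis. Asynchronous stochastic approximation and $Q$-learning. \emph{Machine Learning} 16, 1994.
\bibitem{VB} Vivek VP and S. Bhatnagar. Finite horizon $Q$-learning: stability, convergence, simulations and an application on smart grids. arXiv:2110.15093, 2021.
\bibitem{WD} C. Watkins and P. Dayan. $Q$-learning. \emph{Machine Learning} 8, 1992.
\end{thebibliography}

\appendix
\section{Appendix: Technical Proofs}

\subsection{The Backward Induction}\label{sec:lem}

\begin{lemma}\label{lem}
Fix a table $c$ and step sizes $\gamma_k$ as in \eqref{eq:RM}. Almost surely, the following holds for every menu $A$, all menus $A_k$ eventually equal to $A$, and all tables $c_k\to c$. Every solution of
\[
Y_{k+1}=(1-\gamma_k)Y_k+\gamma_k(c_k+\hat P_kv_k),\qquad v_k(x)=\max_{u\in A_k(x)}Y_k(x,u),
\]
converges to the solution $Y$ of $Y=c+Pv$, $v(x)=\max_{u\in A(x)}Y(x,u)$.
\end{lemma}

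\begin{proof}
There are finitely many menus, so fix $A$. Then $v$ is deterministic, and each entry of $w_k=\hat P_kv-Pv$ is a bounded martingale difference sequence. The series $\sum_k\gamma_kw_k$ converges almost surely. Indeed, keeping only the terms with $\sum_{j\le k}\gamma_j^2\le n$ gives an $L^2$-bounded martingale, which converges, and for some integer $n$ all terms are kept. Fix an outcome on which \eqref{eq:RM} holds and the series converges, so that
\[
r_k=\sum_{j\ge k}\gamma_jw_j\longrightarrow0 .
\]

Suppose that $v_k\to v$ on $\mathbf X_{t+1}$, as is trivially true for $t+1=T$. At a pair $(x,u)$ with $x\in\mathbf X_t$, put $e_k=Y_k-Y+r_k$. Since $r_{k+1}=r_k-\gamma_kw_k$,
\[
e_{k+1}=(1-\gamma_k)e_k+\gamma_k\delta_k,\qquad\text{where }\ \delta_k=r_k+c_k-c+\hat P_k(v_k-v)\longrightarrow0 .
\]
Let $\eta>0$. For large $k$ we have $|\delta_k|\le\eta$ and $\gamma_k\le1$, so
\[
|e_{k+1}|-\eta\le(1-\gamma_k)\,(|e_k|-\eta).
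\]
As $\sum_k\gamma_k=\infty$, this gives $\limsup_k|e_k|\le\eta$. Hence $Y_k(x,u)\to Y(x,u)$. Since $A_k=A$ eventually, $v_k\to v$ on $\mathbf X_t$, which completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sync}}\label{sec:p1}

\paragraph{Step 1 (The $Q$-update).}
Lemma \ref{lem} with $Y_k=-Q_k$, $c_k=c=-\mathbf D$ and $A_k=\mathbf U$ gives $d_k:=\|Q_k-Q^*\|\to0$.

\paragraph{Step 2 (The $H$-update).}
By Lemma \ref{lem} with $c_k=c=\mathbf R$, it suffices to find the menu on which $A_k$ settles.

(a) The number $Q_k(x,u)-V_k(x)$ is at most $2d_k$ if $u\in\mathbf U^*(x)$, and at least $\Delta-2d_k$ otherwise. Therefore
\begin{equation}\label{eq:settle}
2d_k\le\varepsilon_k<\Delta-2d_k\quad\Longrightarrow\quad A_k=\mathbf U^*.
\end{equation}
For a constant $\varepsilon\in(0,\Delta)$ this applies to all large $k$. For $\varepsilon=0$ we still get $\emptyset\ne A_k(x)\subseteq\mathbf U^*(x)$ for large $k$, which is enough for singletons.

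(b) On a defined run, $V_k$ vanishes at every sampled state. So \eqref{eq:Q} gives
\[
Q_k-\mathbf D=(Q_0-\mathbf D)\prod_{j<k}(1-\alpha_j)\longrightarrow0 .
\]
The sets $Z_k(x)=\{u:Q_k(x,u)=0\}$ are therefore eventually equal to the sets $Z(x)$ of \eqref{eq:Z}. At every sampled state, $\mathbf U_{\rm FS}(Q_k,x)=Z_k(x)$. The run is thus unchanged if we take $A_k(x)=Z_k(x)$, or $\mathbf U(x)$ when $Z_k(x)$ is empty, and these menus settle on $\bar Z$. Under (W) with $Q_0=0$, we have $Z(x)=\{u:\mathbf D(x,u)=0\}=\mathbf U^*(x)$. \qed

\subsection{Proof of Theorem \ref{thm:async}}\label{sec:p2}

At the pairs that are not updated, set $\hat P_k=P$. Equations \eqref{eq:Q} and \eqref{eq:H} then hold at every pair, and Sections \ref{sec:lem} and \ref{sec:p1} apply word for word.

Under the rule of \cite{CYP}, $u_k\in Z_k(x_k)$. Every pair is visited infinitely often and $Z_k=Z$ eventually, so $Z=\mathbf U$. By \eqref{eq:Z}, $\mathbf D=0$. Hence $Q^*=0$ and $\mathbf U^*=\mathbf U=\bar Z$, which gives $H^{\bar Z}=H^*$. \qed

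\subsection{Proof of Theorem \ref{thm:online}}\label{sec:p3}

All entries of $B_k$ are positive. Lemma \ref{lem} with $\gamma_k=c_k=a_k$ and $c=0$ gives $B_k\to0$. We show that, almost surely,
\begin{equation}\label{eq:rate}
(Q_k-Q^*)^4=O(B_k)\quad\text{at every pair.}
\end{equation}
Then $\varepsilon_k\to0$ and $d_k=O(\varepsilon_k^{5/4})$. So \eqref{eq:settle} applies for large $k$, and Lemma \ref{lem} gives $H_k\to H^*$.

\paragraph{Step 1 (The noise).}
Fix a pair. Let $w_k=\hat P_kV^*-PV^*$, which is bounded by a constant $L$. Define $n_0=0$ and $n_{k+1}=(1-a_k)n_k+a_kw_k$. Put $s=(1-a_k)n_k$ and $h=La_k$. Since $w_k$ has conditional mean zero,
\begin{align*}
\mathbb E[n_{k+1}^4\mid\mathcal F_k]&\le s^4+6s^2h^2+4|s|h^3+h^4\le(s^2+4h^2)^2\\
&\le\bigl((1-a_k)B_k+a_k^2\bigr)\Bigl((1-a_k)^3\frac{n_k^4}{B_k}+16L^4a_k^2\Bigr).
\end{align*}
Here we used $4|s|h^3\le2s^2h^2+2h^4$ and then the Cauchy--Schwarz inequality. The first factor in the last line is positive, $\mathcal F_k$-measurable and at most $B_{k+1}$. Thus $\Phi_k=n_k^4/B_k$ satisfies
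\[
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+16L^4a_k^2 .
\]
We use the following theorem of \cite{RS}: if $\Phi_k,\xi_k\ge0$ are adapted, $\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+\xi_k$ and $\sum_k\xi_k<\infty$ almost surely, then $\Phi_k$ has a finite limit almost surely. It gives $n_k^4=O(B_k)$.

\paragraph{Step 2 (The induction).}
Fix an outcome on which \eqref{eq:RM} and the bound of Step 1 hold at every pair. Suppose that $(V_k-V^*)^4\le Cb_k$ on $\mathbf X_{t+1}$ for some $C$ and all $k$, as is trivially true for $t+1=T$. At a pair $(x,u)$ with $x\in\mathbf X_t$, put $m_k=Q_k-Q^*-n_k$. From some index $K$ on we have $a_k=\alpha_k$, and so
\[
m_{k+1}=(1-a_k)m_k+a_k\hat P_k(V_k-V^*).
\]
By convexity, $m_{k+1}^4\le(1-a_k)m_k^4+Ca_k\hat P_kb_k$. Enlarge $C$ so that $m_K^4\le CB_K$. Comparison with \eqref{eq:B} gives $m_k^4\le CB_k$ for all $k\ge K$. Together with Step 1, this proves \eqref{eq:rate} at $(x,u)$. Finally, $|V_k-V^*|(x)\le\max_u|Q_k-Q^*|(x,u)$ and $b_k(x)>0$, so the induction hypothesis holds on $\mathbf X_t$ with a new constant. \qed

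\end{document}
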